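\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}{Claim}[thm]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\comm}{comm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}

\title{A Stable Spectral Theorem for\\ Orthogonally Decomposable Functions}
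\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belkin, Rademacher and Voss extended the eigendecomposition from quadratic forms to orthogonally decomposable (odeco) functions. Their perturbation theory, like that of odeco tensors, begins with a promise that the input is close to a decomposable one. We prove an existence theorem which requires no promise.

If the Hessians of a function at two independent Gaussian points nearly commute on average, then the function is close to an odeco function. In normalized mean square norms, the distance is at most a universal constant times the square root of the size of the commutator. The constant does not depend on the dimension, the Hessian need only be square integrable, and the exponent is optimal. The bound becomes linear for nondegenerate smooth functions. For general families of symmetric matrices the corresponding statement is false.

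As consequences, we obtain a sharp quantitative form of the theorem that odeco tensors are defined by quadratic equations, and we show that the existence of a hidden basis can be tested with a number of gradient evaluations independent of the dimension.
\end{abstract}

\section{Introduction}

The spectral theory of matrices has two parts. The first is an existence theorem: one condition that is easy to check, symmetry, guarantees an orthonormal basis of eigenvectors. The second describes how this basis can be found and how it moves under a perturbation.

Belkin, Rademacher and Voss \cite{BRV} carried the second part over to \emph{orthogonally decomposable (odeco)} functions
\begin{equation}\label{eq:odeco}
F(x)=\sum_{i=1}^d g_i(\ip{x}{e_i}),
\end{equation}
where $e_1,\dots,e_d$ is a hidden orthonormal basis of $\R^d$. Under a convexity condition on the contrasts $g_i$, they recover the basis by a nonlinear power method and prove an analogue of the Davis--Kahan theorem. Their framework covers Independent Component Analysis (ICA), spectral clustering and orthogonal tensor decomposition. It does not say when a given function is close to the form \eqref{eq:odeco}. That is an assumption in \cite{BRV}, as it is in the perturbation theory of odeco tensors \cite{AGHKT,MHG,AY}.

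This paper supplies the first part. The exact criterion is elementary: a smooth function is odeco if and only if its Hessians commute with one another. But a criterion is useful for inexact data only if it is stable. Approximate commutation concerns two points at a time and can be probed with a few matrix--vector products. The desired conclusion is a single basis which works at almost all points. Diagonalizing one Hessian does not give it, because the eigenvalue gaps shrink with $d$.

We show that the criterion is stable, with the optimal exponent and a constant independent of $d$. The reason lies in the symmetry of third derivatives, and without that symmetry the statement fails. The table compares the result with the matrix case.

\begin{center}\small
\begin{tabular}{ccc}
\toprule
 & Real matrix $A$ & Function $F$ with Hessian $H$\\
\midrule
Decomposition & $\sum_i\lambda_ie_ie_i^T$ & $\sum_i g_i(\ip{x}{e_i})$\\
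Exact criterion & $A$ is symmetric & $H(x)H(y)$ is symmetric\\
Stability & Linear & Square root; linear if nondegenerate\\
Constants & Independent of $d$ & Independent of $d$\\
\bottomrule
\end{tabular}
\end{center}

The closest earlier result is algebraic. Following a conjecture of Robeva \cite{Rob}, Boralevi, Draisma, Horobe\c{t} and Robeva \cite{BDHR} proved that real symmetric odeco tensors are defined by quadratic equations. In order three these say that an associated algebra is associative, or equivalently that the slices of the tensor commute \cite{Koi}. To our knowledge, no dimension-free stability estimate was known for these equations, even in order three.

There is also a large literature on almost commuting matrices. Lin's theorem \cite{Lin} treats two matrices in the operator norm. For the normalized Frobenius norm see \cite{Gle,FK,BK}. The bounds of \cite{Gle,FK} deteriorate with the number of matrices, while the Hessians of an odeco function typically span a space of dimension $d$. Kitaev \cite{Kit} proved that finite-dimensional approximate $C^*$-algebras are close to exact ones, uniformly in the dimension. His axioms must hold for all elements, in a norm which already satisfies the approximate $C^*$ identity. Our hypothesis holds only on average. We do share with his proof the plan of alternating a splitting step with an error reduction step.

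\paragraph{Organization of the paper.}
Section~\ref{sec:results} states the results and discusses examples. Section~\ref{sec:forms} formulates the underlying inequality for vector-valued cubic forms. We prove it in two stages: Section~\ref{sec:exist} finds approximate eigenvectors, and Section~\ref{sec:assemble} assembles them into a basis. Section~\ref{sec:functions} returns to functions, and Section~\ref{sec:test} gives the test.

\section{Problem description and main results}\label{sec:results}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $[X,Y]=XY-YX$. Projections are orthogonal, and $P^\perp=I-P$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Once an orthonormal basis is chosen, $X^{\rm off}$ is the off-diagonal part of $X$ in that basis.

Let $x,y$ be independent standard Gaussian vectors in $\R^d$. All functions lie in the Gaussian Sobolev space $W^{2,2}$, so that $F$, $\nabla F$ and $H=\nabla^2F$ are square integrable. We call $F$ odeco if it has the form \eqref{eq:odeco}. No condition is placed on the shape of the $g_i$, so quadratic forms are included. Define
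\begin{align*}
\comm(F)^2&=\tfrac1d\,\E\|[H(x),H(y)]\|^2,\\
\off(F)^2&=\min_{\text{orthonormal bases}}\ \tfrac1d\,\E\|H(x)^{\rm off}\|^2,\\
\dist(F)^2&=\inf_{F_0\text{ odeco}}\ \tfrac1d\,\E\|\nabla F(x)-\nabla F_0(x)\|^2 .
\end{align*}
The factor $1/d$ gives unit size to both the gradient and the Hessian of $\|x\|^2/2$.

\subsection{Summary of results}

\begin{thm}[Stable spectral theorem]\label{thm:main}
For every $d$ and every $F\in W^{2,2}$,
\[
\dist(F)\le\off(F)\le C\sqrt{\comm(F)} .
\]
\end{thm}

Replacing $F$ by $tF$ multiplies $\dist$ by $t$ and $\comm$ by $t^2$, so the exponent cannot be improved in general. It does improve when $F$ is far from quadratic in every direction.

\begin{thm}[Linear stability]\label{thm:linear}
Suppose that $\nabla F$ is $L$-Lipschitz. Then $\comm(F)\le4L\off(F)$. If also $\E(H-\E H)^2\succeq\mu^2I$ for some $\mu>0$, then
\[
\off(F)\le CL\mu^{-2}\comm(F).
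\]
\end{thm}

For an odeco function the last hypothesis says that each $g_i''$ has variance at least $\mu^2$. Like strict convexity in \cite{BRV}, it keeps the function away from the matrix case.

Next let $T$ be a real symmetric tensor of order $p\ge3$ on $\R^d$. It is odeco if $T=\sum_i\lambda_ie_i^{\otimes p}$ for an orthonormal basis. Its \emph{slices} $Z_a$, $a\in[d]^{p-2}$, are the matrices obtained by fixing the last $p-2$ indices.

\begin{thm}[Error bound for odeco tensors]\label{thm:tensor}
Let $\D=\sum_{a,b}\|[Z_a,Z_b]\|^2$ and $M=\sum_aZ_a^2$, and let $\Delta$ be the squared Frobenius distance from $T$ to the odeco tensors. Then
\[
\Delta\le Cp\sqrt{d\,\D},\qquad \lambda_{\min}(M)\,\Delta\le Cp\,\D,\qquad \D\le16\,\lambda_{\max}(M)\,\Delta .
\]
\end{thm}

For fixed $p$ the first two bounds are sharp up to constants. Indeed, a direct sum of copies of one non-odeco tensor on $\R^2$ has $\D$ of order $d$, and then $\Delta$ is of order $d$ by the third bound.

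\begin{thm}[Testing for a hidden basis]\label{thm:test}
Let $0<\epsilon<1$. There is a randomized algorithm which, given any $F$ with $1$-Lipschitz gradient, evaluates $\nabla F$ at $O(\epsilon^{-8})$ points. With probability at least $2/3$, it accepts if $\dist(F)\le c\epsilon^3$ and rejects if $\dist(F)\ge\epsilon$.
\end{thm}

Two limitations should be noted.
\begin{enumerate}
\item The basis in Theorem~\ref{thm:main} comes from extremal arguments. We do not give an efficient algorithm for finding it, and our constants are very large.
\item The error is measured in mean square, while \cite{BRV} assumes a uniform bound on the unit ball. The second example below shows that our bound on the Hessians has no uniform analogue.
\end{enumerate}

\subsection{Examples and connections}

\paragraph{Matrices which are not Hessians.}
Let $d=2^k$. Let $X_j$ and $Y_j$ act on the $j$th factor of $(\R^2)^{\otimes k}$ as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Draw $H,H'$ independently and uniformly from these $2k$ matrices. Then $\frac1d\E\|[H,H']\|^2=2/k$, which tends to zero. However, $(v^TX_jv)^2+(v^TY_jv)^2\le1$ for every unit $v$, so $\frac1d\E\|H^{\rm off}\|^2\ge\frac12$ in every basis.

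\paragraph{Uniform norms.}
Let $w=d^{-1/2}(1,\dots,1)$ and $F(x)=\frac16(\sum_ix_i^3+\ip wx^3)$, so that $H(x)=\diag(x)+\ip wxww^T$. On the unit ball $\|[H(x),H(y)]\|_\op\le4d^{-1/2}$. If $v$ is $w$ or a coordinate vector, then $\|H(v)-vv^T\|_\op\le d^{-1/2}$. Suppose one basis made all these $H(v)$ diagonal up to $1/10$ in operator norm. For large $d$, each $v$ would have squared inner product at least $0.7$ with some basis vector. This is impossible for $d+1$ nearly orthogonal vectors.

\paragraph{Independent component analysis.}
Diagonalizing Hessians is a known way to fit an ICA model \cite{Yer}. Theorem~\ref{thm:main} gives a criterion for such a model to exist. Suppose a distribution is the law of $\nabla F(x)$ with $F\in W^{2,2}$, for instance with $\nabla F$ the optimal transport map from the Gaussian. If $F_0$ is odeco, then $\nabla F_0(x)$ has independent coordinates in the hidden basis. So the distribution is within squared $2$-Wasserstein distance $Cd\comm(F)$ of an orthogonal mixture of independent sources.

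\section{Cubic forms and their slices}\label{sec:forms}

Let $V$ and $\K$ be Euclidean spaces with $\dim V=n$. A \emph{form} is a symmetric trilinear map $T:V^3\to\K$. For $h\in V\otimes\K$ define a symmetric operator $Z_h$ on $V$, linearly in $h$, by
\[
u^TZ_{w\otimes\psi}\,v=\ip{T(u,v,w)}{\psi}.
\]
The \emph{slices} are the $Z_a$, where $a$ runs over an orthonormal basis of $V\otimes\K$. Sums which are quadratic in $Z_a$ do not depend on this basis. Put $R_{ab}=[Z_a,Z_b]$ and
\[
M=\sum_aZ_a^2,\qquad \Phi(X)=\sum_aZ_aXZ_a,\qquad \En(X)=\sum_a\|[Z_a,X]\|^2,\qquad \D=\sum_{a,b}\|R_{ab}\|^2 .
\]
We add a subscript when the form is not $T$. If $X$ is symmetric or antisymmetric, then
\begin{equation}\label{eq:expand}
\En(X)=2\tr(X^TMX)-2\ip X{\Phi X}.
\end{equation}
If $X$ is symmetric with orthonormal eigenvectors $v_i$ and eigenvalues $\xi_i$, then
\begin{equation}\label{eq:graph}
\En(f(X))=\sum_{i,j}z_{ij}\,(f(\xi_i)-f(\xi_j))^2,\qquad z_{ij}=\sum_a(v_i^TZ_av_j)^2,\qquad\sum_jz_{ij}=v_i^TMv_i .
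\end{equation}

For a unit vector $v$ we define its mass, strength and residual:
\[
m(v)=v^TMv=\|T(v,\cdot,\cdot)\|^2,\qquad s(v)=\|T(v,v,v)\|^2,\qquad\omega(v)=m(v)-s(v).
\]
Writing $T(v,\cdot,\cdot)$ in blocks with respect to $v$ and $v^\perp$ gives
\begin{equation}\label{eq:omega}
\omega(v)=\min_{\psi\in\K}\|T(v,\cdot,\cdot)-vv^T\otimes\psi\|^2,\qquad\tfrac12\En(vv^T)\le\omega(v)\le\En(vv^T).
\end{equation}
Thus $\omega(v)=0$ exactly when $v$ is a common eigenvector of the slices. In any orthonormal basis,
\begin{equation}\label{eq:offomega}
\sum_a\|Z_a^{\rm off}\|^2=\tfrac12\sum_i\En(e_ie_i^T)\le\sum_i\omega(e_i).
\end{equation}
All our results follow from one inequality, in which the dimension does not appear.

\begin{thm}\label{thm:forms}
Every form has an orthonormal basis $e_1,\dots,e_n$ such that
\[
\sum_im(e_i)\,\omega(e_i)\ \le\ \|M\|^2-\sum_is(e_i)^2\ \le\ C\D .
\]
\end{thm}

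The first inequality holds in every basis, since $m\omega\le m^2-s^2$ and $\sum_im(e_i)^2\le\|M\|^2$. The second is proved in Sections~\ref{sec:exist} and~\ref{sec:assemble}. The next lemma is what separates slices from general matrices. It is an algebraic version of Korn's inequality.

\begin{lem}\label{lem:korn}
If $\Omega$ is antisymmetric, then $\ip\Omega{\Phi\Omega}\le\frac12\tr(\Omega^TM\Omega)$.
\end{lem}
\begin{proof}
Let $T_k$ be $T$ with $\Omega$ applied to its $k$th argument. Then $\|T_k\|^2=\tr(\Omega^TM\Omega)$. Since $\Omega^TZ_a+Z_a\Omega=[Z_a,\Omega]$, we have $\|T_1+T_2\|^2=\En(\Omega)$. By the symmetry of $T$, the other two pairs give the same value. The identity
\[
\sum_{k<l}\|T_k+T_l\|^2=\sum_k\|T_k\|^2+\|T_1+T_2+T_3\|^2
\]
therefore yields $\En(\Omega)\ge\tr(\Omega^TM\Omega)$. Now apply \eqref{eq:expand}.
\end{proof}

\begin{lem}\label{lem:restrict}
Let $P$ be a projection, and let $M_P$ and $\D_P$ belong to the restriction of $T$ to the range of $P$. Then $M_P\preceq PMP$ and
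\begin{gather*}
\tr(PM)-\tr M_P\le\En(P)=2\sum_a\|P^\perp Z_aP\|^2,\\
\D_P\le\sum_{a,b}\|[PZ_aP,PZ_bP]\|^2\le2\sum_{a,b}\|PR_{ab}P\|^2+8\sum_a\|M^{1/2}P^\perp Z_aP\|^2 .
\end{gather*}
\end{lem}
\begin{proof}
In a basis adapted to $P$, the slices of the restriction are among the $PZ_aP$. This gives $M_P\preceq PMP$ and the first bound on $\D_P$. An entry of $T$ counted in $\tr(PM)$ but not in $\tr M_P$ has its second or third index outside $P$, and each case contributes at most $\frac12\En(P)$. For the last bound, use
\[
[PZ_aP,PZ_bP]=PR_{ab}P-PZ_aP^\perp Z_bP+PZ_bP^\perp Z_aP
\]
together with $\sum_a\|Z_aY\|^2=\|M^{1/2}Y\|^2$.
\end{proof}

\begin{lem}\label{lem:sqrt}
$\En(M^{1/2})\le2\D$.
\end{lem}
\begin{proof}
We use the dilation argument associated with the Araki--Yamagami inequality \cite{ArY}. Let $W$ be the block column formed by the $Z_b$, let $\tilde W=\left(\begin{smallmatrix}0&W^T\\W&0\end{smallmatrix}\right)$, and let $\tilde Z_a=\diag(Z_a,\dots,Z_a)$. Then $\sum_a\|[\tilde Z_a,\tilde W]\|^2=2\D$. As in \eqref{eq:graph}, replacing $\tilde W$ by $|\tilde W|$ does not increase this sum. The first diagonal block of $|\tilde W|$ is $M^{1/2}$.
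\end{proof}

\section{Existence of approximate eigenvectors}\label{sec:exist}

The main step is to find a single approximate common eigenvector of the slices.

\begin{prop}\label{prop:one}
For every $\delta>0$ there is $\epsilon>0$, independent of $n$, with the following property. If $M\preceq I$ and $\tr(I-M)+\D\le\epsilon n$, then $s(v)\ge1-\delta$ for some unit vector $v$.
\end{prop}

We pass from $V$ to a line through a sequence of almost invariant subspaces. The argument has three elements.

\paragraph{1. Smoothing (Section~\ref{sec:smooth}).}
A commutator of symmetric matrices is antisymmetric. By Lemma~\ref{lem:korn}, averaging over the slices shrinks it. So averaging makes an almost invariant matrix much more nearly invariant.

\paragraph{2. Splitting (Section~\ref{sec:split}).}
By the same lemma, a random slice is far from scalar on an almost invariant subspace of dimension at least two. Cutting its spectrum gives smaller subspaces, with some loss of invariance.

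\paragraph{3. Repair (Section~\ref{sec:repair}).}
About $\log n$ splittings are needed, so the loss must be undone each time. Smoothing does this only where the commutators are small, and repeated smoothing could drift out of that region. We prevent the drift by compressing at each step to one fixed subspace, chosen as a minimum cut.

\medskip
Until Proposition~\ref{prop:one} is proved, we assume $M\preceq I$ and write
\[
B=I-M+\sum_{a,b}R_{ab}^TR_{ab},\qquad Q(X)=\ip X{X-\Phi X},\qquad\Psi=\tfrac12(\mathrm{id}+\Phi).
\]
Then $B\succeq0$ and $\tr B=\tr(I-M)+\D$. For symmetric $X$, \eqref{eq:expand} gives
\begin{equation}\label{eq:Q}
Q(X)=\tfrac12\En(X)+\tr((I-M)X^2).
\end{equation}

\subsection{Smoothing}\label{sec:smooth}

Since $M\preceq I$, both $\|\sum_aY_aZ_a\|^2$ and $\|\sum_aZ_aY_a\|^2$ are at most $\sum_a\|Y_a\|^2$. Hence $\Phi$ is a self-adjoint contraction on the space of matrices, and $\Psi$ has spectrum in $[0,1]$. On antisymmetric matrices its spectrum lies in $[0,\frac34]$, by Lemma~\ref{lem:korn}.

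Each power of $\Psi$ has the form $\Psi^j(X)=\sum_cK_cXK_c^T$, where $\sum_cK_cK_c^T=\sum_cK_c^TK_c\preceq I$. It therefore preserves the set $0\preceq X\preceq I$ and does not increase the trace of a positive semidefinite matrix. It also satisfies Kadison's inequality $(\Psi^jX)^2\preceq\Psi^j(X^2)$ for symmetric $X$.

The next estimate is modeled on the commutation argument of Bakry and \'Emery \cite{BE}.

\begin{lem}\label{lem:smooth}
For symmetric $X$,
\[
\sqrt{\En(\Psi X)}\le\tfrac34\sqrt{\En(X)}+\sqrt{\tr(BX^2)},\qquad
\|X-\Psi X\|\le\sqrt{\En(X)}+\sqrt{\tr(BX^2)} .
\]
\end{lem}
\begin{proof}
The Leibniz rule gives
\[
[Z_b,\Psi X]=\Psi([Z_b,X])+\tfrac12\sum_a(R_{ba}XZ_a+Z_aXR_{ba}).
\]
The matrix $[Z_b,X]$ is antisymmetric, so the first term has norm at most $\frac34\|[Z_b,X]\|$. The second has squared norm at most $\sum_a\|R_{ba}X\|^2$, whose sum over $b$ is at most $\tr(BX^2)$. This proves the first bound. The second follows from $X-\Phi X=\sum_aZ_a[Z_a,X]+(I-M)X$.
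\end{proof}

\subsection{Splitting an almost invariant subspace}\label{sec:split}

\begin{lem}\label{lem:split}
Let $c_0=1/400$ and $\beta\le1/10$. Let $P$ be a projection of rank $r\ge2$ with $Q(P)+\tr(BP)\le\beta r$. Then there is a random projection $P'$, of rank $r'\ge1$, such that
\[
\E[P'/r']=P/r,\qquad\E[r']\le(1-c_0)r,\qquad\E[Q(P')/r']\le4\sqrt\beta .
\]
\end{lem}
\begin{proof}
Regard $Y_a=PZ_aP$ as an operator on the range of $P$. Let $Y=\sum_ag_aY_a$ with independent standard Gaussians $g_a$, and let $y_1,\dots,y_r$ be its eigenvalues. We have $\E\tr Y^2=r-Q(P)\ge(1-\beta)r$. Since $\sum_aY_a^2\preceq P$, Wick's formula gives $\E\tr Y^4\le3r$.

Sum Lemma~\ref{lem:korn} over an orthonormal basis of the antisymmetric matrices supported on $P$. The result is
\[
\E(\tr Y)^2-\E\tr Y^2=\sum_a\big((\tr Y_a)^2-\|Y_a\|^2\big)\le r(r-1)/2 .
\]
Let $\xi=y_i-y_j$ for independent uniform indices $i,j$. Then
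\[
\E\xi^2=\frac2r\E\tr Y^2-\frac2{r^2}\E(\tr Y)^2\ge\frac{2(r-1)}r\Big(\frac12-\beta\Big)\ge\frac25,\qquad\E\xi^4\le48 .
\]
As $\xi^4\le\min(1,|\xi|)(1+\xi^4)$, Cauchy--Schwarz gives $\E\min(1,|\xi|)\ge(2/5)^2/49\ge c_0$.

Cut the line by a uniformly shifted grid of mesh one. Let $P_k$ be the resulting spectral projections of $Y$, with ranks $r_k$, and take $P'=P_k$ with probability $r_k/r$. The first assertion is immediate. The grid separates $y_i$ from $y_j$ with probability $\min(1,|y_i-y_j|)$, so $\E[r'/r]=1-\E\min(1,|\xi|)$. This gives the second.

For the third, define $z_{ij}$ as in \eqref{eq:graph} for the $r$ eigenvectors of $Y$. Then $\sum_kQ(P_k)$ equals $Q(P)$ plus the sum of $z_{ij}$ over separated pairs. We have $\sum_{i,j}z_{ij}\le r$, and by Lemma~\ref{lem:restrict},
\[
\E\sum_{i,j}z_{ij}(y_i-y_j)^2=\sum_{a,b}\|[Y_a,Y_b]\|^2\le8\beta r .
\]
Cauchy--Schwarz now gives $\E[Q(P')/r']=\frac1r\E\sum_kQ(P_k)\le\beta+\sqrt{8\beta}\le4\sqrt\beta$.
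\end{proof}

\subsection{Repairing the loss}\label{sec:repair}

In the next lemma the output accuracy $\beta$ may be arbitrarily small compared with the input accuracy $\eta^4$. The overlap with the fixed subspace $\Pi$ also improves.

\begin{lem}\label{lem:repair}
For every sufficiently small $\eta>0$ and every $\beta>0$ there is $\epsilon>0$ such that the following holds. If $\tr B\le\epsilon n$, then there is a projection $\Pi$ with $\tr\Pi\ge n/2$ and the following property. For every projection $P$ of rank $r\ge1$ with
\begin{equation}\label{eq:admissible}
Q(P)\le\eta^4r,\qquad\tr(\Pi P)\ge r/2,
\end{equation}
there is a projection $P'$ of rank $r'\ge1$ with
\[
r'\le(1+C\sqrt\eta)\,r,\qquad Q(P')+\tr(BP')\le\beta r',\qquad\tr(\Pi^\perp P')\le C\eta r' .
\]
\end{lem}
\begin{proof}
Take a small $\zeta>0$, and let $k$ be the least integer with $(3/4)^k\le\zeta$. We choose $\zeta$ so small that $k\zeta\le\eta$ and that $\zeta/\beta$ is below a universal constant needed at the end. Let $\Gamma$ be the spectral projection of $\sum_{j=0}^k\Psi^j(B)$ for the eigenvalues above $\zeta^2$. Then $\tr\Gamma\le(k+1)\epsilon n/\zeta^2$. We choose $\epsilon\le\eta^2/10$ so that $\tr\Gamma\le\eta n/4$.

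Put $\Theta=\Psi^5$. On antisymmetric matrices its spectrum lies in $[0,\frac14]$, and for all $X$,
\begin{equation}\label{eq:theta}
\tfrac12Q(X)\le\ip X{X-\Theta X}\le\tfrac52Q(X).
\end{equation}
The function
\[
J(X)=\tr X-\ip X{\Theta X}+\eta\tr(\Gamma X)-\eta^2\tr X
\]
is concave on $\{0\preceq X\preceq I\}$, so it attains its minimum at a projection $\Pi$. By \eqref{eq:theta},
\[
-\eta^2\tr\Pi\le J(\Pi)\le J(I)\le\tfrac52\epsilon n+\tfrac14\eta^2n-\eta^2n\le-\tfrac12\eta^2n .
\]
Hence $\tr\Pi\ge n/2$.

Now let $P$ satisfy \eqref{eq:admissible}. Write $\Pi=X+W+W^T+\Pi'$, where
\[
X=P\Pi P,\qquad W=P\Pi P^\perp,\qquad\Pi'=P^\perp\Pi P^\perp .
\]
Since $\Pi$ is a projection, $WW^T=X-X^2$. Thus $\|X\|^2+\|W\|^2=\tr X\in[r/2,r]$.

\begin{claim}\label{claim:cut}
$Q(X)+\|W\|^2+\eta\tr(\Gamma X)\lesssim\eta^2r$.
\end{claim}
\begin{proof}[Proof of claim]
Write $\Theta(Y)=\sum_cK_cYK_c^T$. By \eqref{eq:theta},
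\[
\sum_c\|P^\perp K_cP\|^2=\sum_c\|PK_cP^\perp\|^2=\ip{P^\perp}{\Theta P}\le r-\ip P{\Theta P}\le\tfrac52\eta^4r .
\]
Let $Y,Y'$ be two different blocks among $X,W,W^T,\Pi'$, ordered so that $Y'$ is not the last one. Then $\|Y\|_\op\le1$ and $\|Y'\|^2\le r$. In $\tr(Y^TK_cY'K_c^T)$, one of the two factors $K_c$ stands between $P$ and $P^\perp$. Cauchy--Schwarz therefore gives $|\ip Y{\Theta Y'}|\le2\eta^2r$.

All cross terms are thus $O(\eta^2r)$. In particular, as $W-W^T$ is antisymmetric,
\[
\ip{W+W^T}{\Theta(W+W^T)}\le\ip{W-W^T}{\Theta(W-W^T)}+8\eta^2r\le\tfrac12\|W\|^2+8\eta^2r .
\]
Since $0\preceq\Pi'\preceq I$, the minimality of $\Pi$ gives
\[
0\ge J(\Pi)-J(\Pi')\ge\ip X{X-\Theta X}+\tfrac12\|W\|^2+\eta\tr(\Gamma X)+2\eta\tr(\Gamma W)-C\eta^2r .
\]
Finally $2\eta|\tr(\Gamma W)|\le2\eta\sqrt r\,\|W\|\le\frac14\|W\|^2+4\eta^2r$. The claim follows from \eqref{eq:theta}.
\end{proof}

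Set $X_0=\Gamma^\perp X\Gamma^\perp$ and $X_j=\Psi^jX_0$. Then $0\preceq X_j\preceq I$ and $\|X_j\|^2\le r$.

\begin{claim}\label{claim:clean}
$\tr(BX_k^2)\le\zeta^2r$, \ $\En(X_k)\lesssim\zeta^2r$, and $\|X_k-X\|^2\lesssim\eta r$.
\end{claim}
\begin{proof}[Proof of claim]
Kadison's inequality and the definition of $\Gamma$ give
\[
\tr(BX_j^2)\le\tr(\Psi^j(B)X_0^2)\le\zeta^2r\qquad(0\le j\le k).
\]
By Claim~\ref{claim:cut}, $\|X-X_0\|^2\le2\tr(\Gamma X)\lesssim\eta r$, and hence $\En(X_0)\lesssim\eta r$. Lemma~\ref{lem:smooth} then shows by induction that, for $j\le k$, both $\sqrt{\En(X_j)}$ and $\|X_{j+1}-X_j\|$ are at most $C((3/4)^j\sqrt\eta+\zeta)\sqrt r$. Take $j=k$ in the first bound. Sum the second over $j<k$ and use $k\zeta\le\eta$.
\end{proof}

It remains to round $X_k$ to a projection. We use a random threshold, as in Connes' argument \cite{Con}. Let $\xi_i$ be the eigenvalues of $X_k$, and let $P_t$ be its spectral projection for $(t,1]$, with $t$ uniform in $[\frac13,\frac23]$. Only pairs with $\max(\xi_i,\xi_j)>\frac13$ can be separated. At most $9r$ eigenvalues exceed $\frac13$, so these pairs have $\sum z_{ij}\le18r$. By \eqref{eq:graph} and Cauchy--Schwarz,
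\[
\E\,\En(P_t)\le3\sqrt{18r\,\En(X_k)}\lesssim\zeta r .
\]
Also $P_t\preceq9X_k^2$. By \eqref{eq:Q}, some $P'=P_t$ satisfies $Q(P')+\tr(BP')\lesssim\zeta r$.

Comparing eigenvalues gives $\|P'-X_k\|\le3\|X_k-X_k^2\|\le3\|W\|+9\|X_k-X\|$. Hence $\|P'-X\|\lesssim\sqrt{\eta r}$. Since $r'=\|P'\|^2$ and $r/2-\|W\|^2\le\|X\|^2\le r$, we get $r/4\le r'\le(1+C\sqrt\eta)r$ for small $\eta$. Moreover,
\[
\|\Pi^\perp X\|^2=\tr(X^2-X^3)\le\|W\|^2,
\]
so $\tr(\Pi^\perp P')=\|\Pi^\perp P'\|^2\lesssim\eta r$. As $r\le4r'$, all three conclusions hold when $\zeta/\beta$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
With $C$ from Lemma~\ref{lem:repair}, fix a small $\eta$ such that $(1+C\sqrt\eta)(1-c_0/2)<1$ and $2C\eta\le c_0/4$. Next fix $\beta\le\delta/2$ with $4\sqrt\beta\le c_0\eta^4/4$. Take $\epsilon\le\eta^4$ and $\Pi$ from the lemma.

The identity satisfies \eqref{eq:admissible}. Among the nonzero projections satisfying it, choose one of least rank $r$, and let $P'$ be its repair, of rank $r'$. Suppose $r'\ge2$. Lemma~\ref{lem:split} gives a random projection $P''$, of rank $r''\geq1$, with
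\[
\E\Big[\frac{r''}{r'}+\frac{Q(P'')}{\eta^4r''}+\frac{2\tr(\Pi^\perp P'')}{r''}\Big]\le1-c_0+\frac{c_0}4+\frac{c_0}4 .
\]
The three terms are nonnegative. So some outcome satisfies \eqref{eq:admissible} and has $r''\le(1-c_0/2)r'<r$, a contradiction.

Hence $P'=vv^T$. By \eqref{eq:omega} and \eqref{eq:Q}, $1-s(v)=1-m(v)+\omega(v)\le2Q(P')\le\delta$.
\end{proof}

\subsection{From one eigenvector to many}

\begin{cor}\label{cor:many}
After decreasing $\epsilon$, the hypotheses of Proposition~\ref{prop:one} give at least $\epsilon n$ orthonormal vectors with $s(v)\ge1-\delta$.
\end{cor}
\begin{proof}
Let $\epsilon_0\le1$ be the original constant and $\epsilon=\epsilon_0/24$. Suppose $j<\epsilon n$ vectors have been found, and let $P$ project onto their orthogonal complement. Then $\sum_a\|P^\perp Z_aP\|^2\le j$. By Lemma~\ref{lem:restrict},
\[
\tr(P-M_P)+\D_P\le2\epsilon n+10j\le\epsilon_0(n-j).
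\]
Proposition~\ref{prop:one}, applied to the restriction, gives another vector.
\end{proof}

We now drop the assumption $M\preceq I$.

\begin{defn}
A unit vector $v$ is \emph{dominant} if $s(v)>0$ and $\omega(v)\le s(v)/100$. A \emph{frame} is an orthonormal family of dominant vectors, possibly empty. The \emph{weight} of a finite family $\U=(u_i)$ of unit vectors is $w(\U)=\sum_is(u_i)^2$.
\end{defn}

\begin{prop}\label{prop:scales}
There is a universal $c_1>0$ such that every form with $\D\le c_1\|M\|^2$ has a frame of weight at least $c_1\|M\|^2$.
\end{prop}
\begin{proof}
The form vanishes when one argument lies in $\ker M$, so we may assume that the eigenvalues $\mu_i$ of $M$ are positive. Define $z_{ij}$ in an eigenbasis of $M$. Group the numbers $\log\mu_i$ by a uniformly shifted grid of mesh $h=c_1^{1/4}\le1$. Let $P_k$ be the spectral projection of the $k$th nonempty cell, $n_k$ its rank, and $\theta_k$ its largest eigenvalue.

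Restrict $\theta_k^{-1/2}T$ to the range of $P_k$. This form has $M\preceq I$; let $\Delta_k$ be its value of $\tr(I-M)+\D$. The eigenvalues in the cell are at least $e^{-h}\theta_k$, so Lemma~\ref{lem:restrict} and the symmetry of $z_{ij}$ give
\[
\sum_k\theta_k^2\Delta_k\lesssim h\|M\|^2+\D+\sum_{i,j\text{ separated}}z_{ij}\mu_i .
\]
A pair is separated with probability $\min(1,|\log(\mu_j/\mu_i)|/h)\lesssim h^{-1}|1-\sqrt{\mu_j/\mu_i}|$. Also $\sum_{i,j}z_{ij}\mu_i=\|M\|^2$. By Cauchy--Schwarz and Lemma~\ref{lem:sqrt}, the last sum in the display has expectation at most
\[
Ch^{-1}\|M\|\sqrt{\En(M^{1/2})}\lesssim h\|M\|^2 .
\]
So for some shift, $\sum_k\theta_k^2\Delta_k\le Ch\|M\|^2\le Ch\sum_k\theta_k^2n_k$.

Take $\epsilon$ from Corollary~\ref{cor:many} with $\delta=1/101$. If $c_1$ is small, the cells with $\Delta_k\le\epsilon n_k$ carry at least half of $\sum_k\theta_k^2n_k$. Each of them contains at least $\epsilon n_k$ orthonormal vectors with $s(v)\ge(1-\delta)\theta_k$ and $m(v)\le\theta_k$. These vectors are dominant, and together they have weight at least $\epsilon\|M\|^2/4$.
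\end{proof}

\section{Assembling the basis}\label{sec:assemble}

Proposition~\ref{prop:scales} captures only a small fraction of $\|M\|^2$. To reach the sharp bound we take a frame of nearly maximal weight, subtract it from $T$, and apply the proposition to the remainder. The new vectors need not be orthogonal to the old ones. We measure both the lack of orthogonality and the residuals by
\[
\cost(\U)=\sum_is(u_i)\,\omega(u_i)+\sum_{i\ne j}s(u_i)s(u_j)\ip{u_i}{u_j}^2 .
\]
We will use the following bound for unit vectors $e,u$ with $\|e-u\|=\eta$. It is obtained by splitting $e$ along $u$ and $u^\perp$:
\begin{equation}\label{eq:near}
\sqrt{m(e)}\ge\|T(e,u,u)\|\ge(1-\eta^2/2)\sqrt{s(u)}-\eta\sqrt{\omega(u)} .
\end{equation}

\subsection{Sharpening and orthonormalizing}

\begin{lem}\label{lem:sharpen}
Let $\F=(e_i)$ be a frame and $s_i=s(e_i)$. There are unit vectors $u_i$ such that:
\begin{enumerate}
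\item $s_i\|u_i-e_i\|^2\le2\omega(e_i)$ for each $i$.
\item $\sum_is_i\|[X,u_iu_i^T]\|^2\le2\En(X)$ for every symmetric $X$.
\item Some subfamily $\U$ has $w(\U)\ge w(\F)-6\D$, $\cost(\U)\lesssim\D$, and $\sum_{u\in\U}s(u)uu^T\preceq5M$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\psi_i=T(e_i,e_i,e_i)/\sqrt{s_i}$ and $G_i=Z_{e_i\otimes\psi_i}$. The vectors $e_i\otimes\psi_i$ are orthonormal, so we may take the $G_i$ to be among the slices. We have
\[
\|G_i-\sqrt{s_i}\,e_ie_i^T\|^2\le\omega(e_i)\le s_i/100,\qquad e_i^TG_ie_i=\sqrt{s_i}.
\]
So $G_i$ has one eigenvalue $\alpha_i\ge\sqrt{s_i}$, and the others have magnitude at most $\sqrt{s_i}/10$. Let $u_i$ be the top unit eigenvector, with $\ip{u_i}{e_i}\ge0$.

Projecting $G_iu_i=\alpha_iu_i$ onto $e_i^\perp$ gives $1-\ip{u_i}{e_i}^2\le\omega(e_i)/s_i\le1/100$. This proves part 1. The eigenvalue gap gives $s_i\|[X,u_iu_i^T]\|^2\le2\|[X,G_i]\|^2$, and part 2 follows by summing.

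Sum part 2 over $X=Z_a$ to get
\begin{equation}\label{eq:res}
\sum_is_i\,\omega(u_i)\le\sum_is_i\En(u_iu_i^T)\le2\D .
\end{equation}
For $i\ne j$ we have $\ip{e_i}{u_j}^2\le1/100$, so $u_j^TG_iu_j\le\sqrt{s_i}/2$. The identity
\[
u_i^T[G_i,u_ju_j^T]u_j=(\alpha_i-u_j^TG_iu_j)\ip{u_i}{u_j}
\]
then gives $\sum_{i\ne j}s_i\ip{u_i}{u_j}^2\le4\En(u_ju_j^T)$ for each fixed $j$. Hence $\sum_{i\ne j}s_is_j\ip{u_i}{u_j}^2\le8\D$. Also $\sum_is_iu_iu_i^T\preceq\sum_iG_i^2\preceq M$, and in particular $m(u_i)\ge s_i$.

Discard the indices with $\omega(u_i)>s_i$. By \eqref{eq:res} they have $\sum s_i^2\le2\D$. For the others, $s(u_i)\ge s_i-\omega(u_i)$, so $s(u_i)^2\ge s_i^2-2s_i\omega(u_i)$. They also have $s(u_i)\le5s_i$, by \eqref{eq:near} and $m(e_i)\le1.01s_i$. These bounds give part 3.
\end{proof}

\begin{lem}\label{lem:orth}
Let $\U$ be a finite family of unit vectors with $\cost(\U)\le\kappa\le1$ and $\|M\|^2-w(\U)\le2$. Then there is a frame $\F$ with $w(\F)\ge w(\U)-C\sqrt\kappa$ and $\cost(\F)\le C\sqrt\kappa$.
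\end{lem}
\begin{proof}
Let $s_i=s(u_i)$ and $\Lambda=\diag(\sqrt{s_i})$, and let $Y$ have columns $\sqrt{s_i}\,u_i$. Then $\|Y^TY-\Lambda^2\|^2\le\kappa$. If there are more than $n$ vectors, keep only the $n$ with largest $s_i$. Since $Y^TY$ has rank at most $n$, the Eckart--Young theorem shows that this loses weight at most $\kappa$.

We can now write $Y=O|Y|$, where $|Y|=(Y^TY)^{1/2}$ and $O$ has orthonormal columns $e_i$. Put $N=|Y|-\Lambda$. We have $Y^TY-\Lambda^2=|Y|N+N\Lambda$, and these two terms have inner product $\tr(N|Y|N\Lambda)\ge0$. Hence
\[
\||Y|N\|^2+\|N\Lambda\|^2\le\kappa,\qquad\|N^2\|=\||Y|N-\Lambda N\|\le2\sqrt\kappa .
\]
Since $m(u_i)\ge s_i$, we also have $\|M-YY^T\|^2\le\|M\|^2-\sum_is_i^2+\kappa\le4$. The columns of $ON$ are $\sqrt{s_i}(u_i-e_i)$. Therefore $\sum_is_i^2\|u_i-e_i\|^2=\|N\Lambda\|^2\le\kappa$, and
\[
\sum_is_i\|M^{1/2}(u_i-e_i)\|^2=\tr(MON^2O^T)\le\||Y|N\|^2+\|M-YY^T\|\,\|N^2\|\le5\sqrt\kappa .
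\]

Set $b_i=\omega(u_i)+s_i\|u_i-e_i\|^2+\|M^{1/2}(u_i-e_i)\|^2$, so that $\sum_is_ib_i\le7\sqrt\kappa$. Take $\psi=T(u_i,u_i,u_i)$ in \eqref{eq:omega} and use the triangle inequality to get $\omega(e_i)\le6b_i$. From \eqref{eq:near} we get $m(e_i)\ge s_i-2b_i$, and the triangle inequality gives $m(e_i)\le2s_i+2b_i$. Thus
\[
s_i-8b_i\le s(e_i)\le2s_i+2b_i .
\]
Let $\F$ consist of the $e_i$ with $b_i<s_i/1000$. They are dominant, and they satisfy $s(e_i)^2\ge s_i^2-16s_ib_i$ and $s(e_i)\omega(e_i)\lesssim s_ib_i$. The omitted indices have $\sum s_i^2\le1000\sum s_ib_i$. Both assertions follow.
\end{proof}

\subsection{Proof of the main inequality}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
Let $w^*$ be the supremum of the weights of frames. It suffices to show that $\|M\|^2-w^*\le C\D$, because frames extend to orthonormal bases and the set of bases is compact. If the left side is positive, scale $T$ so that it equals $1$. We assume $\D\le\epsilon$ for a small universal $\epsilon$ and derive a contradiction.

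Apply Lemma~\ref{lem:sharpen} and then Lemma~\ref{lem:orth} to a frame of weight at least $w^*-\epsilon$. We obtain a frame $\F=(e_i)$ with $w(\F)\ge w^*-\kappa$ and $\cost(\F)\le\kappa$, where $\kappa=C\sqrt\epsilon$. Put
\[
s_i=s(e_i),\qquad T_0=\sum_ie_i^{\otimes3}\otimes T(e_i,e_i,e_i),\qquad S=T-T_0 .
\]
Let $Z_a^0$ and $S_a$ be the slices of $T_0$ and $S$. The $Z_a^0$ commute, and $M_0=\sum_a(Z^0_a)^2=\sum_is_ie_ie_i^T$. Since $m_S(e_i)=\omega(e_i)$,
\begin{equation}\label{eq:interaction}
\sum_{a,b}\|Z_a^0S_b\|^2=\tr(M_0M_S)=\cost(\F)\le\kappa .
\end{equation}

We check that Proposition~\ref{prop:scales} applies to $S$. From $[S_a,S_b]=R_{ab}-[Z_a^0,S_b]-[S_a,Z_b^0]$ we get $\D_S\lesssim\kappa$. Next, $M=M_0+M_S+K+K^T$ with $K=\sum_aZ_a^0S_a$. As the $Z_a^0$ commute,
\[
\|K\|^2=\sum_{a,b}\ip{Z_b^0S_a}{Z_a^0S_b}\le\kappa .
\]
Moreover $e_i^TKe_i=\ip{T(e_i,e_i,e_i)}{S(e_i,e_i,e_i)}=0$, so $\ip{M_0}K=0$. Therefore
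\[
1\le\|M\|^2-w(\F)=\|M\|^2-\|M_0\|^2=2\tr(M_0M_S)+\|M_S+K+K^T\|^2 .
\]
For small $\epsilon$ this gives $\|M_S\|\ge\frac12$. So $S$ has a frame of weight at least $c_1/4$.

Apply part 3 of Lemma~\ref{lem:sharpen} to $S$ and this frame. We get unit vectors $u_j$, with $t_j=s_S(u_j)$, such that
\[
\sum_jt_j^2\ge c_1/4-C\kappa,\qquad\cost_S((u_j))\lesssim\kappa,\qquad\sum_jt_ju_ju_j^T\preceq5M_S .
\]
Put $b_j=u_j^TM_0u_j=\sum_is_i\ip{e_i}{u_j}^2$. By \eqref{eq:interaction}, $\sum_jt_jb_j\le5\kappa$. Discard the indices with $b_j>t_j/4$, which reduces $\sum_jt_j^2$ by at most $20\kappa$. For a fixed vector, $\sqrt s$ and $\sqrt\omega$ are seminorms of the form. So the remaining $u_j$ satisfy, with respect to $T=S+T_0$,
\[
t_j/4\le s(u_j)\le9t_j/4,\qquad\omega(u_j)\le2\omega_S(u_j)+2b_j .
\]

The union of $\F$ and these $u_j$ therefore has cost $O(\kappa)$, the mixed terms being controlled by $\sum_jt_jb_j$. Its weight is at least $w^*+c_1/64-C\kappa$. Lemma~\ref{lem:orth} turns it into a frame of weight at least $w^*+c_1/64-C\sqrt\kappa$. For small $\epsilon$ this exceeds $w^*$, a contradiction.
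\end{proof}

Since $\omega\le m$ and $m\ge\lambda_{\min}(M)$, the basis in Theorem~\ref{thm:forms} satisfies
\begin{equation}\label{eq:twobounds}
\sum_i\omega(e_i)\lesssim\sqrt{n\D},\qquad\lambda_{\min}(M)\sum_i\omega(e_i)\lesssim\D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Regard $T$ as a form with values in $\K=(\R^d)^{\otimes(p-3)}$, and use the basis of Theorem~\ref{thm:forms}. An entry of $T$ off the main diagonal has $i_1\ne i_k$ for some $k\ge2$. By symmetry, each such class of entries has squared norm $\sum_a\|Z_a^{\rm off}\|^2$. The two upper bounds on $\Delta$ now follow from \eqref{eq:offomega} and \eqref{eq:twobounds}.

For the last bound, use the basis of a nearest odeco tensor, so that $\sum_a\|Z_a^{\rm off}\|^2\le\Delta$. With $D_a=Z_a-Z_a^{\rm off}$ we have
\begin{equation}\label{eq:converse}
[Z_a,Z_b]=[Z_a^{\rm off},Z_b]+[D_a,Z_b^{\rm off}].
\end{equation}
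Both $\sum_aZ_a^2$ and $\sum_aD_a^2$ are at most $\lambda_{\max}(M)I$. Hence $\sqrt\D\le4\sqrt{\lambda_{\max}(M)\Delta}$.
\end{proof}

\section{From cubic forms to functions}\label{sec:functions}

We will see that the fluctuation of a Hessian is described by a form. Its mean is an arbitrary symmetric matrix, possibly of very large norm, and we treat it first.

\subsection{Including the quadratic part}

\begin{prop}\label{prop:mean}
Let $T$ be a form and $A$ a symmetric matrix, and put $\D_*=\D+2\En(A)$. There is an orthonormal basis in which
\[
\|A^{\rm off}\|^2+\sum_a\|Z_a^{\rm off}\|^2\lesssim\sqrt{n\D_*}.
\]
If $M\succeq\mu^2I$ and $\|A\|_\op\le L$ with $0<\mu\le L$, there is a basis in which the left side is at most $CL^2\D_*/\mu^4$.
\end{prop}
\begin{proof}
Take the basis $(e_i)$ of Theorem~\ref{thm:forms}. Let $\I$ index its dominant vectors, and note that $m(e_i)\le101\,\omega(e_i)$ for $i\notin\I$. For $i\in\I$ take $s_i$ and $u_i$ from Lemma~\ref{lem:sharpen}, and put $a_i=u_i^TAu_i$. Parts 1 and 2 of that lemma give
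\begin{equation}\label{eq:ui}
\sum_{i\in\I}s_i\|u_i-e_i\|^2\le2\sum_i\omega(e_i),\qquad\sum_{i\in\I}s_i\|(A-a_i)u_i\|^2\le\En(A).
\end{equation}

The second assertion holds in this basis. Indeed, at most $C\D/\mu^4$ indices lie outside $\I$, and each contributes at most $L^2$ to $\|A^{\rm off}\|^2$. An index $i\in\I$ has $s_i\ge\mu^2/2$ and contributes at most
\[
\|(A-a_i)e_i\|^2\le2\|(A-a_i)u_i\|^2+8L^2\|u_i-e_i\|^2 .
\]
Now sum, using \eqref{eq:ui}, \eqref{eq:twobounds} and \eqref{eq:offomega}.

We turn to the first assertion. If $\D_*=0$, all the matrices commute. Otherwise scale $T$ and $A$ together so that $\D_*=n$. Put $\tau_i=T(e_i,e_i,e_i)$, $T_0=\sum_{i\in\I}e_i^{\otimes3}\otimes\tau_i$, and $\delta_i^2=\|u_i-e_i\|^2+\|(A-a_i)u_i\|^2$. By \eqref{eq:twobounds} and \eqref{eq:ui},
\[
\|T-T_0\|^2=\sum_{i\in\I}\omega(e_i)+\sum_{i\notin\I}m(e_i)\lesssim n,\qquad\sum_{i\in\I}s_i\delta_i^2\lesssim n .
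\]
For an integer $t$ let $\I_t=\{i\in\I:t\le a_i<t+1\}$.

\begin{claim}
There are mutually orthogonal projections $\Pi_t$ with sum $I$ such that $\|(A-t-\frac12)\Pi_t\|_\op\le1$ and the numbers $\ell_t=\sum_{i\in\I_t}s_i\|\Pi_t^\perp e_i\|^2$ satisfy $\sum_t\ell_t\lesssim n$.
\end{claim}
\begin{proof}[Proof of claim]
We cut the spectrum of $A$ near each integer by an optimal binary test, in the manner of Helstrom \cite{Hel}. Let $E_t$ be the spectral projection of $A$ for $(-\infty,t-\frac12)$. Minimize
\[
J_t(X)=\sum_{i\in\I_t}s_i\,u_i^TXu_i+\sum_{i\in\I_{t-1}}s_i\,u_i^T(I-X)u_i
\]
over $E_t\preceq X\preceq E_{t+1}$. The function is affine, so a projection $P_t$ attains the minimum.

To bound the minimum, let $\phi(a)$ be $\pi(a-t)$ truncated to $[-\pi/2,\pi/2]$. Put $\chi_0=\cos\phi$ and $\chi_\pm=\max(\pm\sin\phi,0)$. With $G=\sum_{i\in\I_{t-1}}e_ie_i^T$, take
\[
X=\chi_-(A)^2+\chi_0(A)G\chi_0(A),\qquad\text{so that}\qquad I-X=\chi_+(A)^2+\chi_0(A)G^\perp\chi_0(A).
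\]
These two formulas show that $X$ is feasible. Each of the three functions $\chi$ is $\pi$-Lipschitz, so $\|(\chi(A)-\chi(a_i))u_i\|\le\pi\delta_i$. For $i\in\I_t$ we have $\chi_-(a_i)=0$ and $Ge_i=0$, and hence $u_i^TXu_i\lesssim\delta_i^2$. Likewise $u_i^T(I-X)u_i\lesssim\delta_i^2$ for $i\in\I_{t-1}$. Thus $\sum_tJ_t(P_t)\lesssim n$.

The $P_t$ increase with $t$. Put $\Pi_t=P_{t+1}-P_t$. Then $\Pi_t\preceq E_{t+2}-E_t$, which gives the operator norm bound. Finally,
\[
\sum_t\sum_{i\in\I_t}s_i\|\Pi_t^\perp u_i\|^2=\sum_tJ_t(P_t)\lesssim n,
\]
and replacing $u_i$ by $e_i$ preserves this bound.
\end{proof}

Fix $t$, and let $r$ be the rank of $\Pi_t$. If $|\I_t|>r$, keep only the $r$ indices with largest $s_i$. The numbers $\|\Pi_te_i\|^2$ lie in $[0,1]$ and sum to at most $r$, so the discarded indices have $\sum s_i\le\ell_t$.

For the kept indices let $\Lambda=\diag(\sqrt{s_i})$, and let $Y$ have columns $\sqrt{s_i}\,\Pi_te_i$. Write $Y=O|Y|$, where $O$ has orthonormal columns $e_i'$ in the range of $\Pi_t$. Since $Y^TY\preceq\Lambda^2$, we have $|Y|\preceq\Lambda$. As in the Powers--St\o rmer inequality \cite{PS},
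\[
\|Y-O\Lambda\|^2=\|\Lambda-|Y|\|^2\le\tr\big((\Lambda-|Y|)(\Lambda+|Y|)\big)=\|\Lambda\|^2-\|Y\|^2\le\ell_t .
\]
Hence $\sum s_i\|e_i-e_i'\|^2\le4\ell_t$.

Let $T_0'=\sum(e_i')^{\otimes3}\otimes\tau_i$, summed over the kept indices for all $t$. Change $e_i$ to $e_i'$ in one factor at a time. Both families are orthonormal, so each of the three resulting sums over $i$ has orthogonal terms. Thus $\|T_0-T_0'\|^2\lesssim\sum_t\ell_t\lesssim n$.

Complete the $e_i'$ to an orthonormal basis inside each $\Pi_t$. In the resulting basis of $V$ the slices of $T_0'$ are diagonal, so $\sum_a\|Z_a^{\rm off}\|^2\le\|T-T_0'\|^2\lesssim n$. The claim gives $\|A^{\rm off}\|^2\le n$.
\end{proof}

\subsection{Proof of the stable spectral theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}]
Let $h_\alpha$ be the orthonormal Hermite polynomials on $\R^d$, so that $\partial_lh_\alpha=\sqrt{\alpha_l}\,h_{\alpha-1_l}$. The Gaussian Riesz transforms are defined by $\mathcal R_lh_\alpha=|\alpha|^{-1/2}\partial_lh_\alpha$ and $\mathcal R_l1=0$. They satisfy
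\[
\sum_l\E[\mathcal R_lf\cdot\mathcal R_lg]=\operatorname{cov}(f,g).
\]
Put $T_{ijl}=\mathcal R_l\partial_i\partial_jF$. On the Hermite component of $F$ of degree $k\ge3$ this operation is $(k-2)^{-1/2}\partial_i\partial_j\partial_l$, and it kills the lower components. So $T$ is symmetric in $i,j,l$. It is a form on $\R^d$ with values in the span $\K\subset L^2$ of the $T_{ijl}$.

With $A=\E H$, the covariance identity says that
\[
\sum_aZ_a\otimes Z_a=\E[(H-A)\otimes(H-A)].
\]
Consequently $M=\E(H-A)^2$, $d\comm(F)^2=\D+2\En(A)$, and in every basis
\[
\E\|H^{\rm off}\|^2=\|A^{\rm off}\|^2+\sum_a\|Z_a^{\rm off}\|^2 .
\]
Proposition~\ref{prop:mean} now gives the upper bounds on $\off(F)$ in both theorems. In the second we use that $M\preceq L^2I$, so $\mu\le L$. The bound $\comm(F)\le4L\off(F)$ follows from \eqref{eq:converse} with $H(x),H(y)$ in place of $Z_a,Z_b$.

It remains to prove $\dist(F)\le\off(F)$. Expand $F=\sum_\alpha c_\alpha h_\alpha$ in the coordinates of an optimal basis. Let $F_0$ collect the terms which involve at most one coordinate; it is odeco. Every other $\alpha$ satisfies $|\alpha|\le\sum_i\alpha_i(|\alpha|-\alpha_i)$. Summing over these $\alpha$,
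\[
\E\|\nabla F-\nabla F_0\|^2=\sum c_\alpha^2|\alpha|\le\sum c_\alpha^2\sum_{i\ne j}\alpha_i\alpha_j=\E\|H^{\rm off}\|^2 .\qedhere
\]
\end{proof}

\section{A dimension-free test for a hidden basis}\label{sec:test}

The test estimates the commutator of a smoothed copy of $F$. Gaussian smoothing was used for a similar purpose by De, Mossel and Neeman \cite{DMN}, who test whether a function depends on few directions. An odeco function may depend on all $d$.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\tau=\epsilon/4$, $\rho=\sqrt{1-\tau^2}$ and $\tilde F(x)=\rho^{-1}\E_yF(\rho x+\tau y)$. Its Hessian is $\tilde H(x)=\rho\,\E_yH(\rho x+\tau y)$, so $\|\tilde H\|_\op\le1$.

We first show that $\comm(\tilde F)$ separates the two cases. The Lipschitz bound gives $\E\|\nabla\tilde F-\nabla F\|^2\le2\tau^2d$. So $\dist(F)\ge\epsilon$ implies $\dist(\tilde F)\ge\epsilon/2$. By Theorem~\ref{thm:main}, $\comm(\tilde F)\ge\theta:=\epsilon^2/(4C^2)$.

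On the other hand, smoothing preserves odeco functions and multiplies the Hermite component of degree $k$ of a gradient by $\rho^k$. Since $k\rho^{2k}\le\tau^{-2}$, we have $\off(\tilde F)\le\dist(F)/\tau$. By Theorem~\ref{thm:linear}, $\dist(F)\le c\epsilon^3$ implies $\comm(\tilde F)\le16c\epsilon^2\le\theta/4$ for small $c$.

Now put $\zeta=\theta/32$, $h=\tau\zeta$ and $N=\lceil\zeta^{-2}\rceil$. For $\|z\|\le1$, estimate $\tilde H(x)z$ by
\[
\hat H_x(z)=\frac\rho{Nh}\sum_{j=1}^N\big(\nabla F(w_j+hz)-\nabla F(w_j)\big),
\]
using fresh independent samples $w_j\sim\mathcal N(\rho x,\tau^2I)$ at each call. This vector has norm at most $1$ and total variance at most $1/N$. A shift of length at most $h$ changes the density of $w_j$ by at most $h/\tau$ in $L^1$, so the bias is at most $\zeta$. The root mean square error is thus at most $2\zeta$.

Draw Gaussian $x,y$ and a uniform unit vector $z$, and compute
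\[
W=\hat H_x(\hat H_y(z))-\hat H_y(\hat H_x(z)).
\]
This takes $8N$ gradient evaluations. We have $\|W\|\le2$, and $W$ is within $8\zeta$ of $[\tilde H(x),\tilde H(y)]z$ in root mean square. The latter vector has mean square $\comm(\tilde F)^2$. Hence $\E\|W\|^2\ge9\theta^2/16$ in the first case and $\E\|W\|^2\le\theta^2/4$ in the second.

The variance of $\|W\|^2$ is at most four times its mean. By Chebyshev's inequality, comparing the average of $O(\theta^{-2})$ independent copies with $3\theta^2/8$ distinguishes the cases with probability $2/3$. The total number of evaluations is $O(\theta^{-4})=O(\epsilon^{-8})$.
\end{proof}

\end{document}
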